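# Covariance selection and multivariate dependence near the boundary of compatibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharya's iterative I-projection algorithm estimates a normal covariance matrix under linear constraints. Its convergence theory, like that of iterative proportional scaling, requires a positive definite solution. We study both algorithms as this requirement is lost. Let $\delta$ be the supremum of the smallest eigenvalue over all symmetric solutions. Assume that the constraints are linearly independent, bound the variances and have bounded right-hand sides. Assume also that each step enforces either one constraint whose right-hand side is bounded away from zero, or one uniformly positive definite marginal.

For $\delta\le0$ sufficiently close to zero, the constraint violation after $n$ cycles then has exact order $n^{-1/2}+|\delta|$, and the norm of the inverse covariance matrix has exact order $n^{1/2}+|\delta|n$. For $\delta>0$ the violation is $O(n^{-1/2}e^{-c\delta^2n})$. A lower bound of the same form holds for the first $c\delta^{-2}$ cycles, and for all cycles if the constraints are equalities and $\delta$ is small. The constants are uniform in the right-hand sides and in the order of the steps. For $\delta=0$, under strict complementarity, the iterates converge at the exact rate $n^{-1/2}$ to a singular I-projection. For arbitrary linearly independent constraints with $\delta>0$, we also give an explicit geometric rate that needs none of the three boundedness assumptions of the original theorem.

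*AMS subject classifications:* 62H12, 62F30, 90C25.

*Keywords:* Convergence rate; Covariance selection; Fenchel duality; I-projection; Incompatible constraints.

## 1. Introduction and preliminaries

Let $X$ be a $p$-variate normal vector with mean $0$ and covariance matrix $\Sigma=(\sigma_{jk})$. For symmetric matrices write $\langle A,B\rangle=\operatorname{tr}(AB)$. The models of interest restrict $\Sigma$ to

$$\mathcal C=\{S=S':\ \langle A_i,S\rangle=b_i\ (i\in\mathcal E),\quad \langle A_i,S\rangle\ge b_i\ (i\notin\mathcal E)\},\tag{1.1}$$

where $\mathcal E\subset\{1,\dots,m\}$. As in [4, (3.1)], the symmetric matrices $A_1,\dots,A_m$ are assumed throughout to be linearly independent. We call the constraints *compatible* if $\mathcal C$ contains a positive definite matrix. Given $Q=N_p(0,\Gamma)$ with $\Gamma\succ0$, one then seeks the I-projection $P^*=N_p(0,T^*)$, the member of the model closest to $Q$ in I-divergence.

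Covariance selection [10] is the case in which certain entries of $\Sigma$ are prescribed. Speed and Kiiveri [21] proved that iterative proportional scaling (IPS) solves it when the constraints are compatible. For inequalities, Bhattacharya [4, Algorithm 3.8] gave an algorithm based on the corrected I-projections of [11,3]. His Theorem 3.10 states that it converges for compatible constraints, provided three quantities computed along the iterations stay finite (conditions (A)–(C) of his Remark 3.9).

This algorithm is a dual coordinate method of the type introduced by Bregman [5]. Tseng and Bertsekas [23] and Kiwiel [16] proved general convergence theorems for such methods, and Luo and Tseng [20] obtained linear rates through an error bound. These results concern a fixed problem with a feasible point of finite cost. The recent treatment of Gaussian IPS by Højsgaard and Lauritzen [14] likewise needs the maximum likelihood estimate to exist.

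Compatibility can fail in practice. With few observations, all positive semidefinite solutions may be singular [7]. With noisy entries there may be none [12]. For two-way tables the corresponding cases are well understood [6,2]. Closest to our aim is Holmes [15], who derives transition laws, with exact coefficients, for Tyler's iteration at a unique critical subspace and for Sinkhorn's iteration with two blocks. There the analysis reduces to one slow variable, and the critical rate is $n^{-1}$. We know of no such law for Gaussian I-projections, where several variables can be slow on different scales.

In this paper we show that, under two conditions on the input, the order of convergence is governed by the single number

$$\delta=\sup\{\lambda_{\min}(S):S\in\mathcal C\}.\tag{1.2}$$

The set $\mathcal C$ is nonempty by linear independence, and compatibility means $\delta>0$. Our main result, Theorem 3.4, gives upper and lower bounds that hold uniformly as $\delta$ passes through zero to small negative values. The lower bounds hold for every problem satisfying the hypotheses, and not only in the worst case. It is preceded by Theorem 3.2, which removes (A)–(C) and gives an explicit rate for all compatible constraints. Section 4 identifies the limit when $\delta=0$ and strict complementarity holds. Section 5 shows that neither of the two conditions, nor the lower bound on $\delta$, can be omitted from Theorem 3.4.

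We now fix notation. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Put $A(\alpha)=\sum_i\alpha_iA_i$ and $a^2=\sum_i\|A_i\|_F^2$. Let $\gamma>0$ be the smallest eigenvalue of $(\langle A_i,A_j\rangle)$, so that

$$\gamma^{1/2}\|\alpha\|\le\|A(\alpha)\|_F\le a\|\alpha\|.$$

The residuals of $S$ and its *violation* $v(S)$ are given by

$$r_i(S)=\langle A_i,S\rangle-b_i,\qquad v(S)^2=\sum_{i\in\mathcal E}r_i(S)^2+\sum_{i\notin\mathcal E}\min\{r_i(S),0\}^2 .$$

Any prescribed change $u$ in the residuals is produced by adding a matrix of Frobenius norm at most $\gamma^{-1/2}\|u\|$. Hence

$$\lambda_{\min}(S)\le\delta+\gamma^{-1/2}v(S).\tag{1.3}$$

For positive definite $S,T$, twice the I-divergence of $N_p(0,S)$ from $N_p(0,T)$ is

$$D(S,T)=\operatorname{tr}(ST^{-1})-p-\ln\det(ST^{-1}).$$

**Lemma 1.1.** *Let $w_1,\dots,w_p$ be the eigenvalues of $ST^{-1}$, and let $D=D(S,T)$. Then*

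$$e^{-1-D}\le w_j\le2(1+D),\qquad \sum_j(w_j-1)^2\le4D(1+D),\qquad \sum_j|\ln w_j|\le D+\sqrt{2pD}.$$

**Proof.** We have $D=\sum_j\psi(w_j)$, where $\psi(w)=w-1-\ln w\ge0$. The first claim follows from $\psi(w)\ge-1-\ln w$ and $\psi(w)\ge w/2-1$. The second follows from the first and

$$\psi(w)=\int_1^w\frac{t-1}{t}\,dt\ge\frac{(w-1)^2}{2\max\{w,1\}}.$$

For $w\ge1$ we have $\ln w\le\sqrt{2\psi(w)}$. For $w<1$ we have $-\ln w=\psi(w)+1-w\le\psi(w)+\sqrt{2\psi(w)}$. Summation gives the third claim. □

## 2. The dual problem

Let $\Lambda=\{\alpha\in\mathbb R^m:\alpha_i\ge0\text{ for }i\notin\mathcal E\}$, and put

$$K(\alpha)=\Gamma^{-1}-A(\alpha),\qquad T(\alpha)=K(\alpha)^{-1},\qquad \Phi(\alpha)=-\ln\det(\Gamma K(\alpha))-b'\alpha .$$

Call $\alpha$ *admissible* if $\alpha\in\Lambda$ and $K(\alpha)\succ0$, and set $\Phi=+\infty$ elsewhere. Up to factors of two, $\Phi$ is the dual objective (3.6) of [4]. The matrix $\Delta$ of that paper is $K-\Gamma^{-1}$.

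The formula for $\Phi$ has gradient $r(T(\alpha))$. Define $g(\alpha)$ by

$$g_i(\alpha)=\begin{cases}\min\{r_i(T(\alpha)),0\},& i\notin\mathcal E\text{ and }\alpha_i=0,\\ r_i(T(\alpha)),&\text{otherwise.}\end{cases}$$

With $T=T(\alpha)$ and $g=g(\alpha)$, the definition gives

$$v(T)\le\|g\|,\qquad \alpha'g=\alpha'r(T),\qquad g'(\beta-\alpha)\le r(T)'(\beta-\alpha)\quad(\beta\in\Lambda).\tag{2.1}$$

Note also that $\alpha'r(S)\ge0$ for $\alpha\in\Lambda$ and $S\in\mathcal C$.

**Lemma 2.1.** *Let $\alpha,\beta$ be admissible, $S$ symmetric and $0<\tau\le1$. Then*

$$\Phi(\beta)\ge\Phi(\alpha)+g(\alpha)'(\beta-\alpha)+D(T(\alpha),T(\beta)),\tag{2.2}$$

$$\langle\Gamma^{-1},T(\alpha)\rangle+\langle K(\alpha),S\rangle+\alpha'r(S)=p+\langle\Gamma^{-1},S\rangle+\alpha'g(\alpha),\tag{2.3}$$

$$\Phi(\tau\alpha)\le\Phi(\alpha)+p\ln(1/\tau)+(1-\tau)b'\alpha .\tag{2.4}$$

*If all constraints are equalities, equality holds in (2.2).*

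**Proof.** With $r(T(\alpha))$ in place of $g(\alpha)$, (2.2) is an identity, because $A(\beta-\alpha)=K(\alpha)-K(\beta)$. Now use (2.1). For (2.3), expand $\alpha'(r(T(\alpha))-r(S))=\langle\Gamma^{-1}-K(\alpha),T(\alpha)-S\rangle$. Finally, (2.4) follows from $K(\tau\alpha)=(1-\tau)\Gamma^{-1}+\tau K(\alpha)\succeq\tau K(\alpha)$. □

Comparison with a shrunken point, as in (2.4), is a known device for logarithmic barriers [18,9]. In those papers it leads to a logarithmic factor in the rate. The argument in the Appendix avoids such a factor in our setting.

**Lemma 2.2.** *Suppose the constraints indexed by $\mathcal B\subset\{1,\dots,m\}$ are compatible. Fix the coordinates outside $\mathcal B$ at those of an admissible point. Then $\Phi$ has a unique minimizer in the remaining coordinates, and $g_i=0$ there for $i\in\mathcal B$. If $\delta>0$, the global minimizer $\alpha^*$ satisfies $T(\alpha^*)=T^*$ and $\Phi(\alpha^*)=-D(T^*,\Gamma)$.*

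**Proof.** For every $S\succ0$,

$$\Phi(\alpha)=D(S,T(\alpha))-D(S,\Gamma)+\alpha'r(S).$$

Choose $S$ satisfying the constraints in $\mathcal B$. The last term is then bounded below on the set over which we minimize. By Lemma 1.1 and linear independence, the sublevel sets are compact and $\Phi$ is strictly convex. The equations $g_i=0$ are the optimality conditions.

If $g(\alpha^*)=0$, then $T(\alpha^*)\in\mathcal C$ and $\alpha^{*\prime}r(T(\alpha^*))=0$. The displayed identity gives $D(S,\Gamma)\ge-\Phi(\alpha^*)$ for all positive definite $S\in\mathcal C$, with equality exactly at $S=T(\alpha^*)$. □

The next lemma lets us control every cycle, although the decrease of $\Phi$ per cycle need not be monotone. Its hypotheses are a form of the descent conditions of [1]. The use of a finite net of directions is familiar from the theory of self-contracted curves [8].

**Lemma 2.3.** *Let $f:\mathbb R^m\to(-\infty,\infty]$ be convex and finite at $x_0,\dots,x_N$, and let $M\ge1$. Suppose that $h_j\ge0$ and*

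$$f(x_{j-1})-f(x_j)=h_j^2,\qquad\|x_j-x_{j-1}\|\le Mh_j\qquad(1\le j\le N).$$

*Suppose also that, for $1\le j<N$, $f$ has a subgradient $g_j$ at $x_j$ with $\|g_j\|\le Mh_j$. Then $h_N\le Gh_1$, where $G=G(m,M)=M^2(4M^2)^{(1+4M^2)^m}$.*

**Proof.** We may assume $N\ge2$, $h_N>0$, $x_N=0$ and $f(0)=0$. For $1\le j<N$ we have $f(x_j)>0$, so we can put $u_j=x_j/\|x_j\|$ and $\ell_j=f(x_j)/\|x_j\|$. By convexity,

$$0<\ell_j\le g_j'u_j\le Mh_j .$$

Also $\ell_{N-1}\ge h_N/M$.

For $Mh_1\le\theta<h_N/M$, let $j=j(\theta)$ be the first index with $\ell_j>\theta$. Then $2\le j<N$ and

$$h_j^2=f(x_{j-1})-f(x_j)<\theta(\|x_{j-1}\|-\|x_j\|)\le\theta Mh_j .$$

Consequently

$$\theta<\ell_j\le\|g_j\|\le M^2\theta .\tag{2.5}$$

Take two such levels with $\theta'\ge4M^2\theta$, and put $j=j(\theta)$, $k=j(\theta')$. Then $j\le k$, and $\ell_j<\ell_k/4$ by (2.5). Since $f(x_j)\ge f(x_k)$, this gives $\|x_j\|\ge4\|x_k\|$.

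Suppose $\|u_j-u_k\|\le1/(2M^2)$, and let $t=g_k'u_k\ge\ell_k>\theta'$. By (2.5), $g_k'u_j\ge t/2$. Hence

$$f(x_j)\ge g_k'(x_j-x_k)\ge t\|x_j\|/2-t\|x_k\|\ge\ell_k\|x_j\|/4,$$

which contradicts $\ell_j<\ell_k/4$.

Thus the levels $Mh_1(4M^2)^i$, $i=0,1,\dots$, that lie below $h_N/M$ yield unit vectors at mutual distances greater than $1/(2M^2)$. Comparison of volumes shows that there are at most $(1+4M^2)^m$ such vectors. The bound follows. □

## 3. Multivariate dependence

A *block* is a set of indices whose constraints are compatible among themselves. Different blocks may overlap.

**Algorithm 3.1.**

1. Start at $\alpha_0=0$.
2. In cycle $n$, choose $q$ blocks that together cover $\{1,\dots,m\}$. The blocks and their order may change with $n$.
3. For each block in turn, minimize $\Phi$ over its coordinates. Denote the resulting covariance matrices by $T_{n,1},\dots,T_{n,q}$ and the final dual vector by $\alpha_n$.

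By Lemma 2.2 the algorithm is well defined for either sign of $\delta$. With single constraints in a fixed order it is Algorithm 3.8 of [4]. With blocks that prescribe marginal covariance matrices it is IPS, Algorithm 2.4 of [4].

Write $K_n,T_n,g_n$ for the values of $K,T,g$ at $\alpha_n$. Put $P_n=N_p(0,T_n)$, $v_n=v(T_n)$, $T_{n,0}=T_{n-1}$, and

$$\epsilon_n=\sum_{j=1}^qD(T_{n,j},T_{n,j-1}),\qquad h_n=\big(\Phi(\alpha_{n-1})-\Phi(\alpha_n)\big)^{1/2}.$$

Divergences between successive iterates, as in $\epsilon_n$, serve as the stopping criterion in [4, Section 5.3]. By (2.2), a step from $\alpha$ to $\alpha^+$ satisfies

$$D(T(\alpha^+),T(\alpha))\le\Phi(\alpha)-\Phi(\alpha^+).\tag{3.1}$$

In particular, $\epsilon_n\le h_n^2$.

The following theorem contains Theorem 3.10 of [4]. Its qualitative content belongs to the general theory [16,20,23]. What we need later is the explicit dependence on $\kappa$.

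**Theorem 3.2.** (i) *If $q\epsilon_n\le1/20$, then $\|g_n\|\le5a\sqrt{q\epsilon_n}\,\|T_n\|$.*

(ii) *Let $\delta>0$, $\kappa=\|T^*\|\,\|T^{*-1}\|$ and $e_n=\Phi(\alpha_n)-\Phi(\alpha^*)$, so that $e_0=2I(P^*|Q)$. For $n\ge k\ge0$,*

$$2I(P^*|P_n)\le e_n\le e_k\left(1+\frac{\gamma}{400\,q\,a^2\kappa^2(1+e_k)^3}\right)^{-(n-k)}.\tag{3.2}$$

*In particular, $T_{n,j}\to T^*$ geometrically for every $j$.*

(iii) *If $\delta\le0$, then $\|K_n\|\to\infty$.*

**Proof.** (i) Let $\rho_j=\|T_{n,j-1}^{-1/2}T_{n,j}T_{n,j-1}^{-1/2}-I\|_F$. Lemma 1.1 gives $\sum_j\rho_j\le2\sqrt{1.05\,q\epsilon_n}\le1/2$. Since $T_{n,j}\succeq(1-\rho_j)T_{n,j-1}$, it follows that $T_{n,j}\preceq2T_n$ for $0\le j\le q$. Therefore

$$\|T_n-T_{n,j}\|_F\le2\|T_n\|\sum_l\rho_l\le5\sqrt{q\epsilon_n}\,\|T_n\|.$$

Let $j$ be the last step of the cycle whose block contains $i$. After that step the $i$th coordinate of $g$ is zero, and the $i$th multiplier does not change again. So the $i$th coordinate of $g_n$ is at most $\|A_i\|_F\|T_n-T_{n,j}\|_F$ in absolute value. This proves (i).

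(ii) By (2.2), $D(T^*,T(\alpha))\le\Phi(\alpha)-\Phi(\alpha^*)$ for every admissible $\alpha$. This gives the first inequality, and also $D(T^*,T_{n,j})\le e_{n-1}$.

Put $e=e_n$ and $d=D(T_n,T^*)$. Lemma 1.1 yields

$$\|T_n\|\le2(1+d)\|T^*\|,\qquad\|\alpha_n-\alpha^*\|\le2\gamma^{-1/2}\|T^{*-1}\|\sqrt{e(1+e)}.$$

By (2.2), $e+d\le\|g_n\|\|\alpha_n-\alpha^*\|$. If $q\epsilon_n\le1/20$, part (i) now gives

$$\frac e{1+e}\le\frac{e+d}{1+d}\le20a\kappa\sqrt{q/\gamma}\;h_n\sqrt{e(1+e)}.$$

Hence

$$e_{n-1}-e_n=h_n^2\ge\frac{\gamma e_n}{400qa^2\kappa^2(1+e_n)^3}.$$

If $q\epsilon_n>1/20$, the same bound holds because $h_n^2>1/(20q)$, $\gamma\le a^2$ and $\kappa\ge1$. As $e_n$ is nonincreasing, (3.2) follows.

(iii) Suppose $K_n$ is bounded along a subsequence. Then so is $\alpha_n$, and $\Phi(\alpha_n)\le0$ keeps $\det K_n$ away from zero. Along a further subsequence, $T_n\to T\succ0$. The monotone sequence $\Phi(\alpha_n)$ is then bounded below, so $\epsilon_n\to0$. By (i), $v(T)=0$, and hence $\delta>0$. □

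**Remark 3.3.** For the main theorem we use two conditions. Unlike (A)–(C) of [4], they can be checked before the algorithm is run. Let $L\ge1$.

**(R1)** The constraints bound the variances: $-A(y)\succeq I$ for some $y\in\Lambda$.

**(R2)** $\|b\|\le L$, and every block used is of one of two kinds:

- a single constraint with $|b_i|\ge1/L$;
- the equalities $\sigma_{jk}=s_{jk}$, for $j\le k$ in an index set $\mathcal I$, that prescribe a marginal covariance matrix $S_{\mathcal I}\succeq I/L$.

Condition (R1) holds whenever all variances, or their sum, are fixed or bounded above by constraints in (1.1). Both conditions hold, for some $L$, for IPS with nonsingular marginals that cover all variables. They also hold, one constraint at a time, for the system $\sigma_{jj}=s_{jj}$, $\sigma_{jk}\ge s_{jk}$ of maximum likelihood estimation under MTP₂ [17], if no $s_{jk}$ vanishes.

Other models can be brought to this form. Adjoin two variables $X_0,X_{p+1}$ that are standard normal and independent of everything else under $Q$. Impose $\sigma_{00}=1$, and add $1+\|b\|$ times this equation to each original constraint. Finally, bound the total variance by some $B>0$. This changes the iterates, but for $\delta>0$ it leaves the I-projection of $X$ unchanged once $B\ge\operatorname{tr}T^*+2$. □

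Below, $x\asymp z$ means $cz\le x\le Cz$. The proof of the next theorem is given in the Appendix.

**Theorem 3.4.** *Fix $\Gamma,A_1,\dots,A_m,\mathcal E,q$ and $L$, and assume (R1). There are constants $\delta_0,c,C>0$, depending only on these data, with the following property.*

*Let $b$ and the blocks satisfy (R2), and let $\delta\ge-\delta_0$. Let $\phi_n$ denote any one of $v_n$, $\|g_n\|$ and $\sqrt{\epsilon_n}$. Then, for $n\ge1$, we have $\|T_n\|\le C$ and the following.*

(a) *If $\delta\le0$, then*

$$\phi_n\asymp n^{-1/2}+|\delta|,\qquad\|K_n\|\asymp n^{1/2}+|\delta|n .$$

*If $\delta<0$ and $n\ge C\delta^{-2}$, then also $b'\alpha_n\ge c\delta^2n$.*

(b) *If $\delta>0$, then*

$$\phi_n\le Cn^{-1/2}\exp(-c\delta^2n),\qquad\|K_n\|\asymp\min\{n^{1/2},\delta^{-1}\},$$

*and $\phi_n\ge cn^{-1/2}$ for $n\le c\delta^{-2}$. Moreover,*

$$\frac14\ln\frac1{n\delta^2}-C\le I(P^*|P_n)\le\frac p4\ln\frac1{n\delta^2}+C\qquad(n\le\delta^{-2}),$$

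*and $I(P^*|P_n)\le C\exp(-c\delta^2n)$ for $n\ge\delta^{-2}$.*

(c) *If all constraints are equalities and $0<\delta\le\delta_0$, then for every $n$,*

$$\phi_n\ge cn^{-1/2}\exp(-C\delta^2n),\qquad I(P^*|P_n)\ge c\exp(-C\delta^2n).$$

Part (a) also provides a test for incompatibility. If $\mathcal C$ contains some $S\succeq0$, then every admissible $\alpha$ satisfies

$$b'\alpha\le\langle\Gamma^{-1}-K(\alpha),S\rangle\le\|\Gamma^{-1}\|\operatorname{tr}S\le\|\Gamma^{-1}\|\,\|y\|L .$$

For $-\delta_0\le\delta<0$, the vector $\alpha_n$ violates this computable bound within $O(\delta^{-2})$ cycles.

## 4. Singular solutions

In this section (R1) and (R2) hold and $\delta=0$. Constants may now depend on $b$.

The set $\mathcal F=\{S\in\mathcal C:S\succeq0\}$ is nonempty and compact, by the first paragraph of the Appendix. All its members are singular, so the corresponding distributions have infinite I-divergence from $Q$. Let $V$ be the range of a member of largest rank. By convexity, $V$ contains the range of every member. Also $V\ne\{0\}$: if $0\in\mathcal C$, then (R2) forces all constraints to be inequalities with $b_i<0$, and then $\delta>0$.

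Partition matrices according to $V\oplus V^\perp$, with block indices $1$ and $2$. Let $T^\circ$ be the unique minimizer of

$$\langle\Gamma^{-1},S\rangle-\ln\det S_{11}\qquad(S\in\mathcal F).\tag{4.1}$$

Its range is $V$. The distribution $N_p(0,T^\circ)$ is the I-projection of the conditional law of $Q$ given that the $V^\perp$-component of $X$ is zero.

We say that *strict complementarity* holds if

$$Z=-A(z)\succeq0,\qquad\ker Z=V,\qquad b'z=0\qquad\text{for some }z\in\Lambda .\tag{4.2}$$

This corresponds to singularity degree one in the sense of Sturm [22]. It is automatic if $\dim V=p-1$. Indeed, separating $\mathcal C$ from the positive definite cone gives a nonzero $Z\succeq0$ with $\max_{\mathcal C}\langle Z,\cdot\rangle=0$. Then $V\subset\ker Z$, and linear programming duality supplies $z$.

We use two known facts.

- *Hoffman's bound* [13]. The distance from a point to the solution set of a fixed consistent finite system of linear equations and inequalities is at most a constant times its violation of the system.
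- *Semialgebraic growth* (see [24]). A positive semialgebraic function of $t$ is asymptotic, as $t\to\infty$, to a positive multiple of a rational power of $t$.

The block estimates in part (ii) below are in the spirit of those of Luo, Sturm and Zhang [19] for the central path.

**Theorem 4.1.** *Assume (R1), (R2) and $\delta=0$.*

(i) *Every limit point of $T_n$ lies in $\mathcal F$ and has range $V$. The ordered eigenvalues satisfy $\lambda_j(T_n)\asymp n^{-\theta_j}$, where the $\theta_j\in[0,1/2]$ are rational and do not depend on the blocks or their order.*

(ii) *If (4.2) holds, then $\|T_n-T^\circ\|\asymp n^{-1/2}$.*

**Proof.** Theorem 3.4 gives $\|\alpha_n\|\le Cn^{1/2}$ and $\|g_n\|\le Cn^{-1/2}$. Put $r^\circ=r(T^\circ)$. With $S=T^\circ$, the three terms on the left of (2.3) are nonnegative, so

$$\langle K_n,T^\circ\rangle\le C,\qquad0\le\alpha_n'r^\circ\le C.\tag{4.3}$$

Adding (2.2) to the same inequality with its arguments exchanged gives, for admissible $\beta$,

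$$J_n(\beta):=D(T_n,T(\beta))+D(T(\beta),T_n)\le(g_n-g(\beta))'(\alpha_n-\beta).\tag{4.4}$$

(i) By (4.3), $T^\circ\preceq CT_n$. Since $v_n\to0$, the first claim follows.

For $t>0$, let $\tilde T_t$ be the unique minimizer of $D(S,\Gamma)+tv(S)^2/2$ over $S\succ0$. Its first-order condition says that $\tilde T_t=T(\beta)$ for an admissible $\beta$ with $g(\beta)=-\beta/t$. Then (2.3) gives $\|\beta\|^2/t\le p+\langle\Gamma^{-1},T^\circ\rangle$.

For $t=n$, the right side of (4.4) is therefore bounded. By Lemma 1.1, $c\tilde T_n\preceq T_n\preceq C\tilde T_n$. The ordered eigenvalues of $\tilde T_t$ are positive semialgebraic functions of $t$ that do not involve the algorithm. This gives rational exponents. They lie in $[0,1/2]$ because $\|T_n\|\le C$ and $\|K_n\|\le Cn^{1/2}$.

(ii) Since $T^\circ$ is singular, $\|T_n-T^\circ\|\ge\lambda_{\min}(T_n)\ge cn^{-1/2}$. It remains to prove the upper bound for large $n$.

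From $\langle Z,T_n\rangle=-z'r(T_n)\le\|z\|v_n$ we get

$$(K_n)_{22}\succeq((T_n)_{22})^{-1}\succeq cn^{1/2}I .$$

By (4.3) and $\|T_n\|\le C$, we have $cI\preceq(K_n)_{11}\preceq CI$. As $K_n\succ0$ and $\|K_n\|\le Cn^{1/2}$, it follows that $\omega_n:=\|(K_n)_{12}\|_F\le Cn^{1/4}$. We first show that $\omega_n$ is bounded.

Viewed as a problem in $S_{11}\succ0$, (4.1) has only linear constraints. So its set of multipliers

$$\mathcal M=\{\alpha\in\Lambda:\ K(\alpha)_{11}=(T^\circ_{11})^{-1},\ \alpha'r^\circ=0\}$$

contains a point $\alpha^\circ$. Apply Hoffman's bound to the cone

$$\{u\in\Lambda:\ A(u)_{11}=0,\ A(u)_{12}=0,\ u'r^\circ=0\}.$$

By (4.3), this cone contains a point $u_n$ with $\|\alpha_n-u_n\|\le C(1+\omega_n)$. Put $\beta_n=\alpha^\circ+u_n\in\mathcal M$. The blocks of $K(\beta_n)$ are

$$K(\beta_n)_{11}=(T^\circ_{11})^{-1},\qquad K(\beta_n)_{12}=K(\alpha^\circ)_{12},\qquad K(\beta_n)_{22}=(K_n)_{22}+O(n^{1/4}).$$

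So $\beta_n$ is admissible for large $n$, and the formula for a partitioned inverse gives $T(\beta_n)=T^\circ+O(n^{-1/2})$. The vector $\beta_n$ vanishes wherever $r^\circ$ does not. Hence $\|g(\beta_n)\|\le\|r(T(\beta_n))-r^\circ\|\le Cn^{-1/2}$.

Let $E=K_n-K(\beta_n)$. A positive definite matrix is at most twice its block diagonal part. Thus both $T_n$ and $T(\beta_n)$ dominate $c\operatorname{diag}(I,n^{-1/2}I)$. By (4.4),

$$cn^{-1/2}\|E_{12}\|_F^2\le\operatorname{tr}\big(ET_nE\,T(\beta_n)\big)=J_n(\beta_n)\le Cn^{-1/2}(1+\omega_n).$$

Since $\|E_{12}\|_F\ge\omega_n-C$, we conclude that $\omega_n\le C$. Moreover $J_n(\beta_n)\to0$, so $T_n\to T^\circ$.

Put $U_n=\operatorname{diag}(((K_n)_{11})^{-1},0)$. The bound on $\omega_n$ gives $T_n=U_n+O(n^{-1/2})$. If $r_i^\circ>0$, then eventually $r_i(T_n)>\|g_n\|$, which forces the $i$th multiplier to vanish. Hence $\alpha_n'r^\circ=0$ for large $n$.

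Hoffman's bound now gives $\mu_n\in\mathcal M$ with $\|\alpha_n-\mu_n\|\le C\|E_{11}\|_F$. Using $(\alpha_n-\mu_n)'r^\circ=0$ and (2.1), we obtain

$$\begin{aligned}c\|E_{11}\|_F^2&\le\langle K_n-K(\mu_n),T^\circ-U_n\rangle=(\alpha_n-\mu_n)'r(U_n)\\&\le(\|g_n\|+Cn^{-1/2})\|\alpha_n-\mu_n\|\le Cn^{-1/2}\|E_{11}\|_F .\end{aligned}$$

Thus $E_{11}=O(n^{-1/2})$. It follows that $U_n$, and therefore $T_n$, equals $T^\circ+O(n^{-1/2})$. □

## 5. Examples

Throughout this section $\Gamma=I$.

### 5.1. Covariance selection on the four-cycle

Prescribe unit variances and $\sigma_{12}=\sigma_{23}=\sigma_{34}=-\sigma_{14}=\rho$, where $0\le\rho\le0.9$. Run IPS over the four edges. Then (R1) and (R2) hold with $L=10$.

Let $B$ be the symmetric matrix with $B_{12}=B_{23}=B_{34}=-B_{14}=1$ and zeros elsewhere on and above the diagonal. Then $B^2=2I$, so $Z=I-B/\sqrt2$ is positive semidefinite with trace $4$. On $\mathcal C$ we have $\langle Z,S\rangle=4(1-\sqrt2\rho)$. Since $I+\rho B\in\mathcal C$, it follows that $\delta=1-\sqrt2\rho$. The three regimes are as follows.

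- For $\rho$ slightly below $1/\sqrt2$ and small $\varepsilon$, the number of cycles needed to reach $I(P^*|P_n)\le\varepsilon$ has exact order $\delta^{-2}\ln(1/\varepsilon)$.
- At $\rho=1/\sqrt2$ the maximum likelihood estimate does not exist, and (4.2) holds with this $Z$. A matrix with range in the plane $\ker Z$ is determined by its $\{1,2\}$-marginal. Hence $T_n\to I+B/\sqrt2$, at the exact rate $n^{-1/2}$.
- For $\rho$ slightly above $1/\sqrt2$, the violation falls to order $|\delta|$ within about $\delta^{-2}$ cycles and stays at that order. From then on $\|K_n\|\asymp|\delta|n$.

### 5.2. The role of the assumptions

*Condition (A) of [4] can fail.* Take $\sigma_{11}+2\sigma_{22}\ge6$ and $-\sigma_{22}\ge-1$. Here $T^*=\operatorname{diag}(4,1)$ and $\alpha^*=(3/4,3/2)$, and $\alpha_n\to\alpha^*$ by Theorem 3.2. Removing the second multiplier leaves a matrix $K$ that tends to $\operatorname{diag}(1/4,-1/2)$. So the adjusted measures whose masses (A) requires to be bounded eventually have infinite mass.

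*Neither (R2) nor $\delta\ge-\delta_0$ can be omitted.* For $t\ge0$, take $\sigma_{11}-2\sigma_{22}\ge t$ and $\sigma_{22}-2\sigma_{11}\ge t$, visited alternately. Then (R1) holds, $\delta=-t$, and $K=\operatorname{diag}(k_1,k_2)$ throughout.

The first step preserves $2k_1+k_2$ and ends with $k_2\ge2k_1$. At that point $k_1+2k_2\ge\frac54(2k_1+k_2)$. The second step does the same with the indices exchanged. Thus $\|K_n\|$ grows exponentially. For $t=0$ only (R2) fails, and for $t=1$ only the restriction on $\delta$ fails.

*Condition (R1) cannot be omitted.* Take $\sigma_{12}=1$, $\sigma_{22}+\sigma_{33}=1$ and $\sigma_{33}=1$, one at a time. Then (R2) holds and $\delta=0$. Along the iterations $X_3$ is independent of $(X_1,X_2)$, and the $(1,1)$ entry of $K_n$ equals $1$. Writing $T_n=(t_{jk})$, we get for $v_n<1$

$$\|K_n\|\ge\frac{t_{11}}{t_{22}}\ge\frac{t_{12}^2}{t_{22}^2}\ge\frac{(1-v_n)^2}{4v_n^2}.$$

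So the two estimates in Theorem 3.4(a) cannot both hold.

## 6. Final comments

Under (R1) and (R2), compatible, singular and slightly incompatible problems show the same orders of violation and growth for about $\delta^{-2}$ cycles. In particular, a small stopping statistic does not show that the estimate exists.

Three limitations remain. The constants in Theorem 3.4 grow very rapidly with $m$, because of Lemma 2.3, so the theorem is sharp in $n$ and $\delta$ only. The lower bound beyond $c\delta^{-2}$ cycles, for $\delta>0$, is proved only for equalities. For $\delta=0$, convergence of the whole sequence $T_n$ is established only when (4.2) holds or $\mathcal F$ is a single point.

## Appendix

**Proof of Theorem 3.4.** All constants depend only on the data fixed in the theorem. Put $\eta=\max\{-\delta,0\}$ and take $\delta_0\le1$. With $Y=-A(y)\succeq I$, every symmetric $S$ satisfies

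$$\langle Y,S\rangle=-y'b-y'r(S)\le\|y\|(L+v(S)).\tag{A.1}$$

If $S\in\mathcal C$ and $S\succeq-2I$, then $\operatorname{tr}(S+2I)\le\|y\|L+2\operatorname{tr}Y$. So the supremum (1.2) is attained at some $S^\circ$ with $\|S^\circ\|\le C$. In particular, $\delta\le C$. For admissible $\alpha$,

$$b'\alpha\le\langle\Gamma^{-1}-K(\alpha),S^\circ\rangle\le C+\eta\operatorname{tr}K(\alpha)\le C(1+\eta\|\alpha\|).\tag{A.2}$$

*Step 1: uniform descent estimates.* Consider one step, from $\alpha$ to $\alpha^+$, and let $d$ be the decrease of $\Phi$. Write $K=K(\alpha)$ and $T^+=T(\alpha^+)$. We apply Lemma 1.1 to $T^+K$, using (3.1).

For a single constraint, $b_i(\alpha_i^+-\alpha_i)=d+\ln\det(T^+K)$. Hence $\|\alpha^+-\alpha\|\le L(2d+\sqrt{2pd})$.

For a marginal block, $E=A(\alpha^+-\alpha)$ is supported on $\mathcal I\times\mathcal I$, where $T^+$ equals $S_{\mathcal I}$. Since $T^+E=T^+K-I$,

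$$L^{-2}\|E\|_F^2\le\operatorname{tr}\big((T^+E)^2\big)\le4d(1+d).$$

Summing over a cycle, we find a constant $C_1\ge1$ with

$$\|\alpha_n-\alpha_{n-1}\|\le C_1(h_n+h_n^2).\tag{A.3}$$

By (A.1), $\|T_n\|\le\|y\|(L+\|g_n\|)$. Combine this with Theorem 3.2(i). After enlarging $C_1$, there is a constant $h_*>0$, with $2C_1^2h_*\le1$, such that

$$\sqrt{\epsilon_n}\le h_*\quad\Longrightarrow\quad\|T_n\|\le2\|y\|L,\quad\|g_n\|\le C_1\sqrt{\epsilon_n}.\tag{A.4}$$

If $h_n\le h_*$, then (2.2), (A.3) and (A.4) give

$$h_{n+1}^2\le\|g_n\|\|\alpha_{n+1}-\alpha_n\|\le\tfrac12(h_{n+1}+h_{n+1}^2),$$

so $h_{n+1}\le1$. With $G_1=G(m,2C_1)$, we claim that

$$h_k\le h_*/G_1\quad\Longrightarrow\quad h_n\le h_*\ \text{ for all }n\ge k.\tag{A.5}$$

Indeed, suppose $h_k,\dots,h_{n-1}\le h_*$. Then $h_n\le1$, and Lemma 2.3 applies to $\alpha_{k-1},\dots,\alpha_n$ with $M=2C_1$. It gives $h_n\le G_1h_k\le h_*$.

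To find such a $k$, put $\Omega_n=\sum_{j\le n}h_j^2=\ln\det(\Gamma K_n)+b'\alpha_n$. By (A.3), $\|\alpha_n\|\le2C_1(n+\Omega_n)$. So (A.2) gives

$$\Omega_n\le C+p\ln(n+\Omega_n)+C\eta(n+\Omega_n).$$

For small $\delta_0$ this implies $\Omega_n\le C(1+\ln n+\eta n)$. Choose a large constant $n_0$, and decrease $\delta_0$, so that $\Omega_{n_0}\le n_0(h_*/G_1)^2$. Then (A.5) applies for some $k\le n_0$.

During the first $n_0$ cycles we have $h_n^2\le n_0$, and each step multiplies $\|T\|$ by at most $2(1+n_0)$. So $T_n$ and $g_n$ are bounded in these cycles, which include all cycles with $\sqrt{\epsilon_n}>h_*$. Together with (A.3) and (A.4), this yields a constant $M\ge1$ such that, for all $n\ge1$,

$$\|T_n\|\le C,\qquad v_n\le\|g_n\|\le M\sqrt{\epsilon_n}\le Mh_n,\qquad\|\alpha_n-\alpha_{n-1}\|\le Mh_n .\tag{A.6}$$

A second application of Lemma 2.3 gives, with $G=G(m,M)$,

$$h_n\le Gh_k\qquad(1\le k\le n).\tag{A.7}$$

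By (A.6), to estimate $\phi_n$ it suffices to bound $h_n$ above and $v_n$ below.

*Step 2: the basic upper bound.* Apply (2.2) to $\alpha_k$ and $\tau\beta$, and then use (2.4). For admissible $\beta$, $k\ge1$ and $0<\tau\le1$, we get

$$\Phi(\alpha_k)-\Phi(\beta)\le Mh_k(\|\alpha_k\|+\tau\|\beta\|)+p\ln(1/\tau)+(1-\tau)b'\beta .\tag{A.8}$$

Put $u_j=\sqrt j\,h_j$. We show that $u_n\le C$ whenever $n\eta^2\le1$. It suffices to treat those $n$ for which $U:=u_n=\max_{j\le n}u_j$. Set

$$\nu=(4MG)^{-2},\qquad R=6\exp(5M^2/\nu^2).$$

Since $h_n$ is bounded, we may assume $n\ge R$. By (A.6), $\|\alpha_j\|\le2MU\sqrt j$ for $j\le n$. For $n/R\le k\le n/2$, take $\beta=\alpha_n$ and $\tau=\sqrt{k/n}$ in (A.8). With (A.2), this gives

$$\sum_{j=k+1}^nh_j^2\le4M^2u_kU+\frac p2\ln R+C(1+U).\tag{A.9}$$

Suppose first that some $k$ in this range has $u_k\le\nu U$. By (A.7), the left side of (A.9) is at least $U^2/(2G^2)$. The first term on the right is at most $U^2/(4G^2)$. Hence $U\le C$.

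Otherwise take $k=\lceil n/R\rceil$, so that $k+1\le3n/R$. The left side is then at least

$$\nu^2U^2\sum_{k<j\le n/2}\frac1j\ge\nu^2U^2\ln(R/6)=5M^2U^2 .$$

The first term on the right is at most $4M^2U^2$. Again $U\le C$.

If $n\eta^2>1$, then (A.7) with $k=\lfloor\eta^{-2}\rfloor$ gives $h_n\le C\eta$. Summing the steps, we obtain for all $n\ge1$

$$h_n\le C(n^{-1/2}+\eta),\qquad\|\alpha_n\|+\|K_n\|\le C(n^{1/2}+\eta n).\tag{A.10}$$

*Step 3: part (a).* For either sign of $\delta$, (1.3) gives

$$\|K_n\|^{-1}\le\delta+\gamma^{-1/2}v_n .\tag{A.11}$$

Let $\delta=-\eta\le0$. By (A.10) and (A.11),

$$\gamma^{-1/2}v_n\ge\eta+\frac c{n^{1/2}+\eta n}.$$

Treating $n\eta^2\le1$ and $n\eta^2>1$ separately, we get $v_n\ge c(n^{-1/2}+\eta)$.

Next let $\eta>0$, $k=\lceil\eta^{-2}\rceil$ and $n\ge2k$. Take $\beta=\alpha_n$ and $\tau=k/n$ in (A.8). The left side is at least $c\eta^2n$, since $h_j\ge v_j/M\ge c\eta$. The first term on the right is bounded, by (A.10). Therefore

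$$(1-\tau)b'\alpha_n\ge c\eta^2n-C-p\ln(\eta^2n).$$

So there is a constant $C_2$ such that $\eta^2n\ge C_2$ implies $b'\alpha_n\ge c\eta^2n$ and, by (A.2), $\|K_n\|\ge c\eta n$.

If $\eta^2n\le C_2$, then (A.10) and (A.11) give $\|K_n\|\ge cn^{1/2}$. This proves (a).

*Step 4: part (b).* Let $\delta>0$. Apply (2.3) to $\alpha^*$ and $S^\circ\succeq\delta I$. This gives $\|T^*\|\le C$ and $\|T^{*-1}\|\le C/\delta$. Hence $\|\alpha^*\|\le C/\delta$ and $\kappa\le C/\delta$.

In (A.8) take $k=n$, $\beta=\alpha^*$ and $\tau=\min\{1,\delta\sqrt n\}$. By (A.2) and (A.10),

$$e_n\le C+\frac p2\max\Big\{0,\ln\frac1{n\delta^2}\Big\}.$$

In particular $e_k\le C$ for $k=\lceil\delta^{-2}\rceil$. Then (3.2) gives $e_n\le C\exp(-c\delta^2n)$ for $n\ge k$. This proves both upper bounds for $I(P^*|P_n)$.

The smallest eigenvalue of $T^*K_n$ is at most $\lambda_{\min}(T^*)\|K_n\|\le C\delta\sqrt n$. So Lemma 1.1 gives

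$$e_n\ge2I(P^*|P_n)\ge\frac12\ln\frac1{n\delta^2}-C.\tag{A.12}$$

By (A.7), $nh_n^2\le2G^2e_{\lfloor n/2\rfloor}$. Hence $h_n\le Cn^{-1/2}\exp(-c\delta^2n)$ for $n\ge2k$. For $n<2k$ the same bound follows from (A.10), because $\delta^2k\le C$.

Summing the steps gives $\|\alpha_n\|+\|K_n\|\le C\min\{n^{1/2},\delta^{-1}\}$. Finally, (A.11) yields both $\|K_n\|^{-1}\le\delta+Cn^{-1/2}$ and $v_n\ge cn^{-1/2}-C\delta$. This proves (b).

*Step 5: part (c).* All constraints are now equalities. Thus $v_n=\|g_n\|$, $r(T^*)=0$ and $e_n=D(T^*,T_n)=2I(P^*|P_n)$.

Put $W(x)=T^{*1/2}A(x)T^{*1/2}$, and define a positive definite matrix $H$ by $x'Hx=\|W(x)\|_F^2=:|x|^2$. Let $x_n=\alpha_n-\alpha^*$ and $W_n=W(x_n)$, so that $T^{*1/2}K_nT^{*1/2}=I-W_n$.

Suppose $e_n\le e_*:=80^{-2}$. Lemma 1.1 gives $|x_n|^2\le5e_n\le1/4$. Since $\psi(1-w)\le w^2$ for $|w|\le1/2$, we obtain

$$e_n\le|x_n|^2\le5e_n .\tag{A.13}$$

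For every $u\in\mathbb R^m$,

$$g_n'u=\langle W(u),(I-W_n)^{-1}-I\rangle=u'Hx_n+\langle W(u),W_n^2(I-W_n)^{-1}\rangle .\tag{A.14}$$

The last term is at most $10e_n|u|$ in absolute value.

Let $R_1\ge(32M^2G)^2$ be a large constant. One of the $m+1$ intervals $(R_1^j\delta^2,R_1^{j+1}\delta^2]$, $0\le j\le m$, contains no eigenvalue of $H$. Call it $(\lambda,R_1\lambda]$. Split $x_n=x_n^-+x_n^+$ along the eigenspaces of $H$ below and above this interval. Put $\xi_n=|x_n^-|$ and $\zeta_n=|x_n^+|$. Taking $u=x_n^+$ in (A.14) gives

$$\zeta_n\le\frac{Mh_n}{\sqrt{R_1\lambda}}+\frac{\sqrt{e_n}}8\qquad\text{whenever }e_n\le e_* .\tag{A.15}$$

Call an index $k$ *slow* if $e_k\le e_*$ and $\zeta_k\le\xi_k$. By (A.13), a slow index satisfies $e_k\le2\xi_k^2$.

Let $k_0$ be the first index $k\ge1$ with $e_k\le e_*$. By (A.12), $k_0\ge c\delta^{-2}$, so $h_{k_0}\le C\delta$. For small $\delta_0$ we have $k_0\ge2$ and $e_{k_0}\ge e_*-C\delta^2\ge e_*/2$. Since $\lambda\ge\delta^2$, we can fix $R_1$ so large that (A.15) gives $\zeta_{k_0}\le\sqrt{e_{k_0}}/4$. By (A.13), $k_0$ is then slow.

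Put $N=\lfloor1/(8M^2\lambda)\rfloor$. As $\lambda\le R_1^m\delta^2$, decreasing $\delta_0$ ensures $N\ge1$, and hence $N\lambda\ge1/(16M^2)$. Let $k$ be slow. By (A.6) and the Cauchy–Schwarz inequality,

$$|\xi_{k+N}-\xi_k|\le\sqrt\lambda\,\|\alpha_{k+N}-\alpha_k\|\le M\sqrt{\lambda Ne_k}\le\xi_k/2 .$$

By (A.7), $Nh_{k+N}^2\le G^2e_k$. So (A.15) gives

$$\zeta_{k+N}\le\Big(\frac{4M^2G}{\sqrt{R_1}}+\frac18\Big)\sqrt{e_k}\le\frac{\sqrt{e_k}}4\le\frac{\xi_k}2\le\xi_{k+N}.$$

Thus $k+N$ is slow and $\xi_{k+N}\ge\xi_k/2$. By induction and (A.13), $e_{k_0+jN}\ge4^{-j}e_*/20$ for all $j\ge0$. Since $e_n$ is nonincreasing and $N\ge c\delta^{-2}$, it follows that $e_n\ge c\exp(-C\delta^2n)$ for every $n$.

Finally, (2.2) and Step 4 give $e_n\le v_n\|x_n\|\le Cv_n/\delta$. Hence $v_n\ge c\delta\exp(-C\delta^2n)$. This is the required bound for $n\ge c\delta^{-2}$, and part (b) covers smaller $n$. □
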